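# Counting the Modes: Exact Unimodality Thresholds for Bayesian Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when the posterior of Bayesian ridge regression has, for every response vector, at most one mode with hypervariance $\tau^2\ge\epsilon$. Tew, Boley and Schmidt gave the sufficient condition $n\gamma_n\epsilon>4$, where $\gamma_n$ is the smallest eigenvalue of $\mathbf X^{\rm T}\mathbf X/n$. We replace it by a condition that is necessary and sufficient for every design of rank below $n$, and sufficient for all designs. The best constant in place of $4$ is $(n+2p)/(2n+p)+O(1/n)$, zero eigenvalues can be ignored, and below a critical condition number no cut-off $\epsilon$ is needed. For every $k$ we also find the optimal threshold that guarantees at most $k$ modes. It is the smallest zero of an orthogonal polynomial, and it shows that the worst-case number of modes has order $(n\gamma_n\epsilon)^{-1/2}$. Finally, we treat the marginal posterior, which is the objective of expectation maximization. There the constant $4$ is invalid once $p/n$ has a limit in $(77/83,1)$, and we give its asymptotically optimal replacement.

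## 1 Introduction

For data $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$, ridge regression [6] returns the coefficient vector $\hat{\boldsymbol\beta}_\lambda$ that attains

$$S(\lambda)=\min_{\boldsymbol\beta}\left\{\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda\|\boldsymbol\beta\|^2\right\}.\tag{1}$$

Tew, Boley and Schmidt [15] tune $\lambda$ by placing a half-Cauchy prior on $\tau=\lambda^{-1/2}$ and running expectation maximization (EM). A local method of this kind is reliable only if there are few posterior modes. Their main result [15, Thm. 3.1] states that the joint posterior has a unique mode with $\tau^2\ge\epsilon$ whenever $n\gamma_n\epsilon>4$, where $\gamma_n$ is the smallest eigenvalue of $\mathbf X^{\rm T}\mathbf X/n$.

This condition is only sufficient, and it never holds for collinear covariates or for $p>n$. When it fails, the theorem gives no bound on the number of modes. It also concerns the joint posterior, whereas EM ascends the posterior with $\boldsymbol\beta$ integrated out.

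We address each of these points. For a given design, we characterize unimodality by the sign of one explicit function (Thm. 3.1), which also yields a critical condition number (Cor. 3.2). We then find the optimal eigenvalue threshold for every number of modes (Thm. 4.1) and evaluate the resulting constants (Thm. 4.2). The guarantees are deterministic and assume nothing about how $\mathbf y$ was generated. Table 1 summarizes them.

**Table 1.** Guarantees under the half-Cauchy prior. Here $r$ is the rank of $\mathbf X$. Except in the first row, $\gamma_n$ and the condition number $\kappa$ refer to the *non-zero* eigenvalues of $\mathbf X^{\rm T}\mathbf X/n$.

| Result | Posterior | Condition | Modes with $\tau^2\ge\epsilon$ | Optimality |
|---|---|---|---|---|
| [15] | joint | $r=p$ and $n\gamma_n\epsilon>4$ | $\le1$ | not optimal |
| Thm. 3.1 | both | inequality (6) | $\le1$ | exact for each design with $r<n$ |
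| Cor. 3.2 | joint | $\kappa\le\kappa_{n,p}$, any $\epsilon$ | $\le1$ | exact |
| Thm. 4.2(a) | joint | $n\gamma_n\epsilon\ge\frac{n+2p}{2n+p}+O(\frac1n)$ | $\le1$ | up to $O(\frac1n)$ |
| Thm. 4.2(b) | marginal | $n\gamma_n\epsilon\ge\sqrt{\frac{2n+r+7}{2(n-r-1)}}-\frac12$ | $\le1$ | asymptotically exact |
| Thm. 4.2(c) | joint | $n\gamma_n\epsilon\ge70/k^2$ | $\le k$ | exact order in $k$ |

Section 2 reviews earlier work on multimodality. Section 3 reduces both posteriors to one dimension and gives the exact criterion, and Section 4 counts modes. The proofs are in the appendices.

## 2 Ridge Regression and Multimodality

Criteria for tuning $\lambda$ can have several local optima, as Stephenson et al. [13] show for leave-one-out cross-validation. In Bayesian regression, unimodality is commonly proved by finding coordinates in which the log-posterior is concave. Park and Casella [11] did this for the lasso with a fixed penalty. The closest work to ours [15] takes the same route with $\tau^2$ included among the parameters. Our proofs do not use its theorem. For models with one precision per coefficient, Duan [3] obtains global convergence of an optimization scheme under assumptions that exclude sub-optimal interior stationary points.

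Bayesian ridge regression is also a linear mixed model with two variance components, for which multiple maxima are well documented [5]. Liu and Hodges [10] characterize posterior bimodality in the balanced one-way model with conjugate priors. Carriquiry and Kliemann [2] study the modes of the posterior obtained by integrating out the variances. Gross, Drton and Petrović, and subsequently Grządziel [4], bound the number of solutions of the likelihood equations linearly in the number of groups or distinct eigenvalues. For the joint posterior, our bound on the number of modes does not grow with the dimension. The profile function that we study is a close relative of the criterion of Ito, Jin and Takeuchi [7], which divides a power of $S(\lambda)$ by $\lambda$.

Our tools are classical. We use a Sturm-type comparison argument, Laguerre's rule of signs [8, 12], principal representations in the Markov moment problem [9], and the connection between Padé approximation and orthogonal polynomials [14]. Our contribution is to express posterior mode counting in these terms and to derive the exact thresholds.

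## 3 Bayesian Ridge Regression

We use the hierarchy of [15]:

$$\begin{aligned}\mathbf y\mid\boldsymbol\beta,\sigma^2&\sim N_n(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I_n),&\boldsymbol\beta\mid\sigma^2,\tau^2&\sim N_p(0,\tau^2\sigma^2\mathbf I_p),\\ \pi(\sigma^2)&\propto\sigma^{-2},&\pi(\tau^2)&\propto(\tau^2)^{a-1}(1+\tau^2)^{-a-b},\end{aligned}\tag{2}$$

with $a,b>0$. The half-Cauchy prior is $a=b=1/2$. The *joint* posterior is $p(\boldsymbol\beta,\sigma^2,\tau^2\mid\mathbf y)$ and the *marginal* posterior is $p(\sigma^2,\tau^2\mid\mathbf y)$. Since the EM algorithm of [15] treats $\boldsymbol\beta$ as missing data, its objective is the marginal posterior.

Throughout, $\mathbf X\ne0$ and $\mathbf y\neq0$, and we assume that

- $a<1+p/2$ and $n>2b$ for the joint posterior;
- $a<1$ and $n>r+2b$ for the marginal posterior, where $r=\operatorname{rank}\mathbf X$.

For the half-Cauchy prior these conditions reduce to $n\ge2$ and $r\le n-2$, respectively. A *mode* is a local maximum of the density with $\sigma^2,\tau^2>0$. Both densities are unbounded as $\tau^2\to0$, and this singularity is not counted.

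**Profile Posterior.** Let $d_1\le\dots\le d_r$ be the non-zero eigenvalues of $\mathbf X^{\rm T}\mathbf X$. From now on we write

$$d_-=d_1=n\gamma_n,\qquad d_+=d_r,\qquad\lambda=1/\tau^2,\qquad\Lambda=1/\epsilon.$$

Let $z_j$ be the coordinates of $\mathbf y$ along the corresponding left singular vectors, and let $R$ be the least-squares residual sum of squares. Then

$$S(\lambda)=R+\sum_{j=1}^r z_j^2\frac{\lambda}{\lambda+d_j}.\tag{3}$$

The modes of either posterior correspond bijectively to the local minima of $S(\lambda)/T(\lambda)$ (see Appendix A), where

$$T(\lambda)=\begin{cases}\left[\lambda^{p+2+2b}(1+\lambda)^{-2a-2b}\right]^{1/(n+p+2)}&\text{(joint)},\\[1mm]\left[\lambda^{r+2+2b}(1+\lambda)^{-2a-2b}\prod_{j=1}^r(\lambda+d_j)^{-1}\right]^{1/(n+2)}&\text{(marginal)}.\end{cases}\tag{4}$$

In both cases $T$ does not depend on $\mathbf y$, and it has the form

$$T(\lambda)=\lambda^\phi\prod_{i\ge1}(\lambda+e_i)^{-w_i},\qquad e_i,w_i>0,\qquad\sum_{i\ge1}w_i<\phi<1.\tag{5}$$

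For the half-Cauchy prior, $\phi=(p+3)/(n+p+2)$ in the joint case and $\phi=(r+3)/(n+2)$ in the marginal case.

**Unimodality.** A statement about the region $\tau^2\ge\epsilon$ can count either the modes that lie in it or the local maxima of the density restricted to it. The latter may include a point on the boundary $\tau^2=\epsilon$. Our first theorem, proved in Appendix B, settles both versions.

**Theorem 3.1.** *Fix $\mathbf X$ and $\epsilon>0$, and consider either posterior.*

*(a) If*

$$\frac{d^3}{d\lambda^3}\Big[(\lambda+d_-)(\lambda+d_+)T(\lambda)\Big]\ge0\qquad\text{for all }0<\lambda<\Lambda,\tag{6}$$

*then for every $\mathbf y$ there is at most one mode with $\tau^2\ge\epsilon$. If (6) fails and $r<n$, then for some $\mathbf y$ there are at least two modes with $\tau^2>\epsilon$.*

*(b) Let $r<n$. The density restricted to $\tau^2\ge\epsilon$ has exactly one local maximum for every $\mathbf y$ with $R>0$ if and only if*

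$$\frac{d^2}{d\lambda^2}\Big[(\lambda+d_-)T(\lambda)\Big]\le0\qquad\text{at }\lambda=\Lambda.\tag{7}$$

*This point is then the global maximum of the restriction, and it has $\tau^2>\epsilon$ if and only if $(S/T)'(\Lambda)>0$. Condition (7) holds whenever $n\gamma_n\epsilon\ge(1+\phi)/(1-\phi)$.*

Thus, for $r<n$, unimodality of the joint posterior for all responses depends on the design only through its dimensions and its two extreme non-zero eigenvalues. Dividing (6) by $T$ gives a rational function, so the criterion can be checked from the singular values that the EM algorithm already computes.

Existence of a mode does not follow from the eigenvalue condition of [15]. Take the half-Cauchy prior, $\mathbf X=\sqrt n\,\mathbf I_n$, $n\ge3$ and $n\gamma_n\epsilon>4$. On $(0,\Lambda]$ the joint posterior has $\lambda S'/S>4/5>\phi\ge\lambda T'/T$, so there is no local maximum in either sense. We therefore read "unique" in [15] as "at most one".

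**Well-Conditioned Designs.** If the spectrum is narrow, (6) holds for all $\lambda>0$ and the cut-off can be dropped (see Appendix C).

**Corollary 3.2.** *Consider the joint posterior with the half-Cauchy prior, $n\ge3$ and $p\ge2$. There is a number $\kappa_{n,p}$ with the following properties. If $d_+/d_-\le\kappa_{n,p}$, then for every $\mathbf y$ there is at most one mode in the whole parameter space. For each $\kappa>\kappa_{n,p}$, some data set with $d_+/d_-=\kappa$ has at least two modes. As $\min(n,p)\to\infty$,*

$$\frac{(\kappa_{n,p}-1)^2}{\kappa_{n,p}}=\frac{12(n+p)^2}{n(n+2p)}\,(1+o(1)).$$

*In particular, $\liminf\kappa_{n,p}\ge7+4\sqrt3\approx13.9$.*

For example, let $\mathbf X$ have independent standard normal entries, with $p/n\to g\in(0,1/3]$. Then $d_+/d_-\to(1+\sqrt g)^2/(1-\sqrt g)^2\le7+4\sqrt3$ almost surely [1], while $\kappa_{n,p}$ has a strictly larger limit. With probability tending to one, no response vector produces two modes.

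## 4 Sharp Mode Counts via Orthogonal Polynomials

We now return to conditions on the smallest eigenvalue alone, and allow any number of modes. For $x>0$, associate with (5) the functions

$$\psi(x)=\phi-\sum_{i:\,e_i<x}w_i\in(0,1),\qquad\omega(x)=\frac{\sin(\pi\psi(x))}{\pi}\,x^\phi\prod_{i\ge1}|x-e_i|^{-w_i}.$$

For $k\ge1$, let $x_k(\lambda)$ be the smallest zero of the degree-$k$ orthogonal polynomial for the weight $\omega(x)(\lambda+x)^{-2k-2}$ on $(0,\infty)$. Gaussian quadrature with $k$ nodes has positive weights and is exact up to degree $2k-1$ [14, Sec. 3.4]. Hence

$$x_k(\lambda)=\min_{P\ne0,\ \deg P<k}\ \frac{\int_0^\infty xP(x)^2\,\omega(x)(\lambda+x)^{-2k-2}\,dx}{\int_0^\infty P(x)^2\,\omega(x)(\lambda+x)^{-2k-2}\,dx}.\tag{8}$$

**Optimal Thresholds.** The next theorem is proved in Appendix D.

**Theorem 4.1.** *Let $k\ge1$ and $\epsilon>0$. For either posterior, if $n\gamma_n\ge x_k(1/\epsilon)$, then for every $\mathbf y$ there are at most $k$ modes with $\tau^2\ge\epsilon$.*

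*For the joint posterior this threshold is optimal whenever $k<\min(p,n-1)$. Namely, for every $d<x_k(1/\epsilon)$ there is a data set with rank $\min(p,n-1)$ and $n\gamma_n>d$ that has at least $k+1$ modes with $\tau^2>\epsilon$.*

**Optimal Constants.** Put $C_k=\sup_{\lambda>0}x_k(\lambda)/\lambda$. For the marginal posterior, take the supremum also over all designs of the given size and rank. Then

$$n\gamma_n\epsilon\ge C_k\quad\Longrightarrow\quad\text{at most $k$ modes have }\tau^2\ge\epsilon.\tag{9}$$

For the joint posterior with $k<\min(p,n-1)$, Theorem 4.1 shows that $C_k$ is the smallest constant for which (9) holds for all $\epsilon$, $\mathbf X$ and $\mathbf y$. We evaluate these constants in Appendix E.

**Theorem 4.2.** *Take the half-Cauchy prior.*

*(a) For the joint posterior and all $n\ge2$, $p\ge1$,*

$$\frac{n+2p+5}{2n+p+1}=\frac3{2-\phi}-1\ \le\ C_1\ \le\ \frac{3}{2-\phi-\frac1{n+1}}-1\ <\ \frac72.$$

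*In particular, $C_1=(n+2p)/(2n+p)+O(1/n)$ uniformly in $p$.*

*(b) For the marginal posterior,*

$$C_1\le C^*(\phi):=\sqrt{\frac{2+\phi}{2(1-\phi)}}-\frac12.$$

*Conversely, let $p/n\to g\in(0,1)$, $0<z<C^*(g)$ and $\epsilon>0$. For all large $n$ there is a data set with full column rank and $n\gamma_n\epsilon=z$ whose marginal posterior has at least two modes with $\tau^2>\epsilon$.*

*(c) For both posteriors, $C_k\le20\,C_1/k^2$. For the joint posterior,*

$$\frac1{(k+1)^2}<C_k<\frac{70}{k^2}.$$

*If moreover $k$ is fixed and $n,p\to\infty$ with $p/(n+p)\to\vartheta\in[0,1]$, then the joint constant $C_k$ converges to the smallest zero $c_k(\vartheta)$ of $x\mapsto P_k^{(\vartheta,1-\vartheta)}\!\left(\frac{1-x}{1+x}\right)$, where $P_k^{(\cdot,\cdot)}$ is the Jacobi polynomial.*

Part (a) improves the uniqueness condition of [15] for every $n\ge2$ and every $p$. If $\gamma_n\ge cn^{-\alpha}$ with $\alpha<1$, it suffices that $n^{1-\alpha}\ge C_1/(c\epsilon)$. For $p=o(n)$ the constant tends to $1/2$, so the required sample size falls asymptotically by a factor $8^{1/(1-\alpha)}$.

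In part (b), $C^*$ is increasing and unbounded, with $C^*(77/83)=4$. Consequently, neither $4$ nor any other absolute constant guarantees unimodality of the EM objective for all full-rank designs.

Part (c) gives a bound with no condition on the design. The joint posterior always has at most

$$\left\lceil\sqrt{70/(n\gamma_n\epsilon)}\,\right\rceil$$

modes with $\tau^2\ge\epsilon$. The exponent is optimal, because $k+1$ modes can occur with $n\gamma_n\epsilon>(k+1)^{-2}$. When $p/n\to1$, the Jacobi polynomial is a Chebyshev polynomial of the second kind, and $C_k\to\tan^2\frac{\pi}{2k+2}$.

## 5 Conclusion

The unimodality condition of [15] has an exact replacement, which covers collinear and wide designs. It also extends to a sequence of optimal thresholds, one for each number of modes. The joint and marginal posteriors have nearly the same guarantee when $p\ll n$, but the marginal one needs a much stronger condition as $p$ approaches $n$.

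Our results do not cover the half-Cauchy marginal posterior when $r\ge n-1$, because then $\phi\ge1$. For $k\ge2$ we prove optimality only for the joint posterior. We also do not bound the number of EM iterations.

## References

[1] Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.

[2] A. L. Carriquiry and W. Kliemann. The modes of posterior distributions for mixed linear models. *Proyecciones* 26, 2007.

[3] L. L. Duan. Revisiting Bayesian variable selection via optimization. arXiv:2604.21009, 2026.

[4] E. Gross, M. Drton and S. Petrović. Maximum likelihood degree of variance component models. *Electron. J. Stat.* 6, 2012. Extended in M. Grządziel, On the maximum likelihood degree of linear mixed models with two variance components, arXiv:1608.08789.

[5] L. Henn and J. S. Hodges. Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *Int. Stat. Rev.* 82, 2014.

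[6] A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12, 1970.

[7] K. Ito, B. Jin and T. Takeuchi. A regularization parameter for nonsmooth Tikhonov regularization. *SIAM J. Sci. Comput.* 33, 2011.

[8] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[9] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[10] J. Liu and J. S. Hodges. Posterior bimodality in the balanced one-way random-effects model. *J. R. Stat. Soc. B* 65, 2003.

[11] T. Park and G. Casella. The Bayesian lasso. *J. Amer. Statist. Assoc.* 103, 2008.

[12] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part Five. Springer, 1976.

[13] W. Stephenson, Z. Frangella, M. Udell and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.

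[14] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[15] S. Y. Tew, M. Boley and D. F. Schmidt. Bayes beats cross validation: efficient and accurate ridge regression via expectation maximization. arXiv:2310.18860, 2023.

## A Derivation of the Profile and Its Derivatives

### A.1 Reduction to one dimension

Let $N=n+p+2$ for the joint posterior and $N=n+2$ for the marginal one. Up to constants, minus twice their log-densities are, respectively,

$$N\log\sigma^2+\frac{\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda\|\boldsymbol\beta\|^2}{\sigma^2}-N\log T(\lambda),\qquad N\log\sigma^2+\frac{S(\lambda)}{\sigma^2}-N\log T(\lambda).$$

For fixed $\lambda$, the only stationary point has $\sigma^2=S(\lambda)/N$ and, in the joint case, $\boldsymbol\beta=\hat{\boldsymbol\beta}_\lambda$. It is the global minimizer for that $\lambda$, it is continuous in $\lambda$, and its value is $N\log(S/T)$ plus a constant. So modes correspond to local minima of $S/T$. The same holds for the restriction to $\lambda\le\Lambda$.

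The function $S'/S-T'/T$ is rational. It is not identically zero, because $S/T\to0$ as $\lambda\to\infty$. Hence there are finitely many stationary points, and the modes are the sign changes of this function from $-$ to $+$. If $r<n$, the numbers $z_j^2$ and $R$ can be given arbitrary non-negative values by the choice of $\mathbf y$.

### A.2 An integral formula

For $j\ge1$ and every real polynomial $U$ of degree below $j$,

$$(UT)^{(j)}(\lambda)=(-1)^{j+1}j!\int_0^\infty\frac{U(-x)\,\omega(x)}{(\lambda+x)^{j+1}}\,dx.\tag{10}$$

Indeed, $T$ is analytic off $(-\infty,0]$, and $\operatorname{Im}T(-x\pm i0)=\pm\pi\omega(x)$. Apply Cauchy's formula and collapse the contour onto the cut. The large circle contributes nothing because $T(z)=O(|z|^\phi)$ with $\phi<1$. The singularities on the cut have order below one, so small circles around them contribute nothing either.

In particular, $T'>0$, $T''<0$ and $T'''>0$. By (8) and (10), $x_1(\lambda)=-3T''/T'''-\lambda$. We also put

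$$\delta(\lambda)=-2T'/T''-\lambda.$$

This is the mean of the probability density proportional to $\omega(x)(\lambda+x)^{-3}$, so $\delta>0$. By (10) and the Cauchy–Schwarz inequality, $\delta'=2T'T'''/(T'')^2-3>0$.

### A.3 Logarithmic derivatives

Let $D=\lambda\,d/d\lambda$, and define

$$\theta=\lambda T'/T,\qquad V=-\lambda^2T''/T,\qquad W=-\lambda T'''/T''.$$

Put $s_i=e_i/(\lambda+e_i)$ for $i\ge1$. Add an index $0$ with $s_0=1$ and $w_0=\phi-\sum_{i\ge1}w_i$, and write $u_i=1-s_i$. Since $Ds_i=-s_iu_i$, sums over $i\ge0$ give

$$\theta=\sum w_is_i\le\phi,\qquad V=\theta(1-\theta)-D\theta=\sum w_is_i(1-\theta+u_i),$$

$$W=2-\theta-\frac{DV}{V}=2-\theta+2\,\frac{\sum w_is_iu_i(u_i-\theta)}{\sum w_is_i(1-\theta+u_i)}.\tag{11}$$

As $V\ge\theta(1-\theta)$, we obtain

$$\frac{\delta(\lambda)}\lambda=\frac{2\theta}V-1\le\frac{1+\phi}{1-\phi},\qquad\frac{x_1(\lambda)}\lambda=\frac3W-1.\tag{12}$$

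For the joint posterior with the half-Cauchy prior, put $s=1/(1+\lambda)$. Then $\theta=(p+1+2s)/N$, and

$$\begin{gathered}V=\theta(1-\theta)+\frac{2s(1-s)}N=\frac{(n+1)(p+3)}{N^2}\,v(s),\qquad v(s)=1-\frac{2(1-s)^2}{p+3}-\frac{2s^2}{n+1},\\ W=2-\theta+s(1-s)\frac{v'(s)}{v(s)}.\end{gathered}\tag{13}$$

## B Proof of Theorem 3.1

The function $\Phi=TS'/T'-S$ has the sign of $(S/T)'$. Write $\Phi=\Phi_0-R$. Then $\Phi_0$ does not depend on $R$, and $\Phi_0(0+)=0$ because $T/T'=\lambda/\theta\to0$. Differentiation gives

$$\Phi'=\frac{T}{(T')^2}(S''T'-S'T''),\qquad S''T'-S'T''=-T''\sum_j\frac{z_j^2d_j\,(d_j-\delta(\lambda))}{(\lambda+d_j)^3}.\tag{14}$$

Let $\Pi(\lambda)=(\lambda+d_-)(\lambda+d_+)$ and $Lf=(\Pi f)'''=\Pi f'''+3\Pi'f''+6f'$. The function $H=\Pi^3(S''T'-S'T'')$ has the sign of $\Phi'$. It satisfies

$$H'=\Pi^2\,(T'\,LS-S'\,LT),\qquad LS=6\sum_j\frac{z_j^2d_j(d_j-d_-)(d_j-d_+)}{(\lambda+d_j)^4}\le0.\tag{15}$$

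**Sufficiency in (a).** Under (6), equation (15) shows that $H$ is non-increasing on $(0,\Lambda]$. Suppose that $\lambda_1<\lambda_2\le\Lambda$ are local minima of $S/T$. Then $\Phi$ vanishes at both points and is negative just to the left of $\lambda_2$. So on $(\lambda_1,\lambda_2)$ the derivative $\Phi'$ takes a negative value and later a positive one. This contradicts the monotonicity of $H$.

**Necessity in (a).** Suppose that (6) fails. As $\lambda\to0$, $LT$ is asymptotic to a positive multiple of $\phi(\phi-1)(\phi-2)\lambda^{\phi-3}>0$. By analyticity there is $\lambda_*\in(0,\Lambda)$ such that $LT\ge0$ on $(0,\lambda_*]$ with isolated zeros, $LT(\lambda_*)=0$, and $LT<0$ just to the right of $\lambda_*$.

By (10), the function $(x-d_-)(x-d_+)/(\lambda_*+x)$ has mean zero under the density proportional to $\omega(x)(\lambda_*+x)^{-3}$. It is strictly convex, being affine plus $\Pi(\lambda_*)/(\lambda_*+x)$. Jensen's inequality therefore gives $d_-<\delta(\lambda_*)<d_+$.

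For $\lambda_0$ near $\lambda_*$, choose

$$z_1^2=\frac{(d_+-\delta(\lambda_0))(\lambda_0+d_-)^3}{d_-},\qquad z_r^2=\frac{(\delta(\lambda_0)-d_-)(\lambda_0+d_+)^3}{d_+},$$

and set the other $z_j$ to zero. Then $H(\lambda_0)=0$ by (14), and $H'=-\Pi^2S'\,LT$ by (15).

For $\lambda_0=\lambda_*$, it follows that $H>0$ on $(0,\lambda_*)$, so $\Phi_0(\lambda_0)>0$. By continuity, $\Phi_0(\lambda_0)>0$ also holds for a slightly larger $\lambda_0<\Lambda$. For this choice $H'(\lambda_0)>0$, so $\lambda_0$ is a strict local minimum of $\Phi_0$. Take $R$ slightly larger than $\Phi_0(\lambda_0)$. Then $\Phi$ is negative near $0$ and at $\lambda_0$, and it is positive at points of $(0,\Lambda)$ on both sides of $\lambda_0$. This gives two modes.

**Part (b).** Condition (7) is equivalent to $d_-\ge\delta(\Lambda)$. Suppose that it holds. Since $\delta$ is strictly increasing, (14) shows that $\Phi$ is either strictly increasing on $(0,\Lambda]$ or identically $-R$. As $\Phi(0+)=-R<0$, the function $S/T$ has exactly one local minimum on $(0,\Lambda]$. This minimum is global, and it is interior exactly when $\Phi(\Lambda)>0$.

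Now suppose that $d_-<\delta(\Lambda)$. By (12), $\delta(0+)=0$, so $\delta(\lambda_0)=d_-$ for some $\lambda_0<\Lambda$. Take $z_1=1$ and all other $z_j=0$. Then $\Phi_0$ increases up to $\lambda_0$ and decreases afterwards. If $\max\{0,\Phi_0(\Lambda)\}<R<\Phi_0(\lambda_0)$, there is one interior local minimum and another at the endpoint $\Lambda$.

The final claim of (b) follows from (12). ∎

## C Proof of Corollary 3.2

Let $m_1$ and $m_2$ be the first two moments of the probability density proportional to $\omega(x)(\lambda+x)^{-4}$. For the joint posterior they do not depend on the eigenvalues. With $\kappa=d_+/d_-$, formula (10) shows that $LT(\lambda)$ has the sign of

$$m_2-(1+\kappa)m_1d_-+\kappa d_-^2.$$

This is non-negative for all $d_->0$ if and only if $(\kappa-1)^2/\kappa\le4(m_2-m_1^2)/m_1^2$. By (10), the first two moments of $\lambda+x$ are $3\lambda/W$ and $6\lambda^2\theta/(VW)$. So Theorem 3.1(a), applied to designs of rank two for the converse, proves the first two claims with $\kappa_{n,p}\ge1$ defined by

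$$\frac{(\kappa_{n,p}-1)^2}{\kappa_{n,p}}=\inf_{\lambda>0}\frac{12\,(2\theta W/V-3)}{(3-W)^2}.$$

Let $\min(n,p)\to\infty$. By (13), $V=\theta(1-\theta)(1+o(1))$ and $W=2-\theta+o(1)$, uniformly in $\lambda$. The expression under the infimum is therefore $12(1+o(1))/(1-\theta^2)$. Finally, $1-\theta^2=n(n+2p)(n+p)^{-2}(1+o(1))$, again uniformly. ∎

## D Proof of Theorem 4.1

We write the stationarity equations as moment conditions on a function with values in $[0,1]$, and compare that function with an extremal one. For bounded $f$, put

$$\mathcal Kf(\lambda)=\int_0^\infty\frac{f(x)}{(\lambda+x)^2}\,dx.$$

By (5), $T'/T=\mathcal K\psi$.

The rational function (3) is increasing between its poles, with $S(0)=R\ge0$ and $S(\infty)=\|\mathbf y\|^2$. Hence

$$S(\lambda)=\|\mathbf y\|^2\prod_j\frac{\lambda+\zeta_j}{\lambda+d_{(j)}},\qquad0\le\zeta_1<d_{(1)}<\zeta_2<d_{(2)}<\cdots,\tag{16}$$

where the $d_{(j)}$ are the distinct eigenvalues that carry a non-zero coefficient. Thus $S'/S=\mathcal K\chi_S$, where $\chi_S$ is the indicator of $\bigcup_j(\zeta_j,d_{(j)})$. Every downward jump of $\chi_S$ is at an eigenvalue. Conversely, every product (16) has negative residues and a non-negative value at zero, so it has the form (3).

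### D.1 The rule of signs

Say that $f$ has *pattern* $(j,\varsigma)$, with $\varsigma=\pm1$, if there are $0=t_0<\dots<t_{j+1}=\infty$ such that $\varsigma(-1)^if\ge0$ almost everywhere on $(t_i,t_{i+1})$. Zeros are counted in $(0,\infty)$ with multiplicity. The following lemma is classical [8, 12], and we include a proof to fix the signs.

**Lemma D.1.** *Let $f$ have pattern $(j,\varsigma)$ and not vanish almost everywhere.*

*(i) If $f$ is polynomially bounded, its Laplace transform $\hat f$ has at most $j$ zeros. If it has $j$ zeros, then $\varsigma\hat f>0$ to the right of all of them.*

*(ii) If $f$ is bounded, $\mathcal Kf$ has at most $j$ zeros. If it has $j$ zeros $\lambda_1,\dots,\lambda_j$, then $\varsigma\,\mathcal Kf(\lambda)/\prod_i(\lambda_i-\lambda)$ extends to a positive continuous function on $(0,\infty)$.*

*Proof.* Part (i) is clear for $j=0$. For $j\ge1$, the function $f_1(x)=(t_j-x)f(x)$ has pattern $(j-1,\varsigma)$, and $(e^{st_j}\hat f(s))'=e^{st_j}\hat f_1(s)$. Rolle's theorem and induction give the bound. In the case of equality, $\hat f_1$ has $j-1$ zeros, none beyond the last zero of $\hat f$. So $\varsigma e^{st_j}\hat f(s)$ increases from that zero onwards.

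For (ii), note that $\mathcal Kf$ is the Laplace transform of the bounded function $s\hat f(s)$, and apply (i) twice. In the case of equality, $\hat f$ has $j$ sign changes and ends with sign $\varsigma$, so it starts with sign $(-1)^j\varsigma$. Hence $\mathcal Kf$ ends with sign $(-1)^j\varsigma$. ∎

We also need a counting observation. Let $\chi$ and $\chi'$ be $\{0,1\}$-valued step functions with $2k+1$ jumps each that agree near zero. Then $\chi'-\chi$ vanishes near $0$ and $\infty$, and its total variation is at most $4k+2$. Call a maximal interval on which it is constant and non-zero a *block*. Each block contributes $2$ to the variation. So **there are at most $2k+1$ blocks, and at most $2k$ if the first jumps coincide.**

### D.2 Principal representations

**Lemma D.2.** *For each multiset $\mathcal N$ of $2k+1$ positive numbers there is a $\{0,1\}$-valued step function $\chi_{\mathcal N}$ such that $\mathcal K(\chi_{\mathcal N}-\psi)$ vanishes on $\mathcal N$, with multiplicity. It is zero near the origin and has exactly $2k+1$ jumps $\xi_1(\mathcal N)<\dots<\xi_{2k+1}(\mathcal N)$.*

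*Proof.* Let $G$ be the span of the functions $x\mapsto(\nu+x)^{-2-l}$, where $\nu\in\mathcal N$ and $l\ge0$ is less than the multiplicity of $\nu$. Let $g_0(x)=(\nu_0+x)^{-2}$ for some positive $\nu_0\notin\mathcal N$. Each $g\in\pm g_0+G$ is the Laplace transform of $sE(s)$, where $E$ is a non-trivial combination of the corresponding $2k+2$ functions $s^le^{-\nu s}$. By repeated use of Rolle's theorem, $E$ has at most $2k+1$ zeros. By Lemma D.1(i), so has $g$.

On each of the two affine spaces $\pm g_0+G$, minimize

$$J(g)=\int_0^\infty\big(\max(g,0)-\psi g\big)\,dx\ \ge\ \min(w_0,1-\phi)\,\|g\|_1.$$

The lower bound ensures that minimizers $g^\pm$ exist. Let $\chi^\pm$ be the indicator of $\{g^\pm>0\}$. Since $g^\pm\ne0$ almost everywhere, we may differentiate under the integral. This gives $\int(\chi^\pm-\psi)g=0$ for all $g\in G$, which is the required vanishing on $\mathcal N$.

Each $\chi^\pm$ has at most $2k+1$ jumps, and at least that many by Lemma D.1(ii) applied to $\chi^\pm-\psi$. They are distinct, because $\pm\int(\chi^\pm-\psi)g_0=J(g^\pm)>0$. If they agreed near zero, their difference would have at most $2k+1$ blocks while its transform has $2k+1$ zeros, contrary to Lemma D.1(ii). So one of them is zero near the origin. ∎

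The function $\chi_{\mathcal N}-\psi$ has pattern $(2k+1,-1)$. Therefore

$$\frac{\mathcal K(\chi_{\mathcal N}-\psi)(\lambda)}{\prod_{\nu\in\mathcal N}(\nu-\lambda)}<0\qquad\text{for all }\lambda>0,\tag{17}$$

where the quotient is extended by continuity.

**Lemma D.3.** *Increasing one element of $\mathcal N$ does not decrease $\xi_2(\mathcal N)$.*

*Proof.* Let $\mathcal N=\mathcal M\cup\{\nu\}$ and $\mathcal N'=\mathcal M\cup\{\nu'\}$ as multisets, with $\nu<\nu'$. Denote the jumps by $\xi_i$ and $\xi_i'$, and put $f=\chi_{\mathcal N'}-\chi_{\mathcal N}$. Then

$$\mathcal Kf=\mathcal K(\chi_{\mathcal N'}-\psi)-\mathcal K(\chi_{\mathcal N}-\psi)$$

vanishes on $\mathcal M$. Divide by $\prod_{\mu\in\mathcal M}(\mu-\lambda)$ and let $\lambda\to\nu$. The second term tends to zero, and the first has a negative limit by (17). By Lemma D.1(ii) and the counting observation, $f$ has exactly $2k+1$ blocks, their signs alternate, and the first is negative. In particular, $\xi_1<\xi_1'$.

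If $\xi_2'<\xi_2$, the first block would be $(\xi_1,\xi_1')$, and the second would start at $\xi_2'$ and be negative as well. This contradicts the alternation. ∎

**Lemma D.4.** *If $\mathcal N$ consists of $2k+1$ copies of $\Lambda$, then $\xi_2(\mathcal N)=x_k(\Lambda)$.*

*Proof.* Put $q(\lambda)=\prod_{i\text{ even}}(\lambda+\xi_i)$ and $S^*(\lambda)=c\prod_{i\text{ odd}}(\lambda+\xi_i)/q(\lambda)$, with $c$ chosen so that $S^*(\Lambda)=T(\Lambda)$. Since $(\log S^*)'=\mathcal K\chi_{\mathcal N}$, the difference $S^*-T$ vanishes to order $2k+2$ at $\Lambda$. That is, $S^*$ is a Padé approximant of $T$.

If $\deg P<k$, then $PqS^*$ is a polynomial of degree at most $2k$, so $(PqT)^{(2k+1)}(\Lambda)=0$. By (10), $q(-x)$ is the degree-$k$ orthogonal polynomial for $\omega(x)(\Lambda+x)^{-2k-2}$. Its smallest zero is $\xi_2$. ∎

### D.3 The upper bound

Suppose that $S/T$ has $k+1$ local minima in $(0,\Lambda]$. Together with maxima between them, they give a set $\mathcal N\subset(0,\Lambda]$ of $2k+1$ zeros of $\mathcal K(\chi_S-\psi)$.

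The function $f=\chi_{\mathcal N}-\chi_S$ equals $1$ for large $x$. It has pattern $(2k+1,-1)$ with break points $\xi_i(\mathcal N)$, and $\mathcal Kf$ vanishes on $\mathcal N$. If $f$ vanished almost everywhere on $(0,\xi_1)$ or on $(\xi_1,\xi_2)$, it would have a shorter pattern, contrary to Lemma D.1(ii).

So $\chi_S$ equals $1$ on part of $(0,\xi_1)$ and $0$ on part of $(\xi_1,\xi_2)$. It therefore has a downward jump before $\xi_2$, which means that $d_-<\xi_2(\mathcal N)$. Now raise the elements of $\mathcal N$ to $\Lambda$ one at a time. Lemmas D.3 and D.4 give $d_-<x_k(\Lambda)$, which proves the first claim.

### D.4 Optimality

For $\xi\in(0,\infty)^{2k+1}$ with increasing entries, put

$$F_\xi(\lambda)=\sum_{i=1}^{2k+1}\frac{(-1)^{i+1}}{\lambda+\xi_i}-\frac{T'(\lambda)}{T(\lambda)}.$$

For $l=0,\dots,2k$, require the divided difference of $F_\xi$ at $\Lambda-\eta,\dots,\Lambda-(l+1)\eta$ to vanish. These equations are smooth in $(\xi,\eta)$. At $\eta=0$ they are solved by the jumps in Lemma D.4. The Jacobian in $\xi$ there has entries $(-1)^{i+l}(l+1)(\Lambda+\xi_i)^{-l-2}$, so it is a non-singular rescaled Vandermonde matrix.

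By the implicit function theorem, for small $\eta>0$ there is a solution with $\xi_2>d$. By Lemma D.1(ii), as in (17), $F_\xi$ changes sign at each of its $2k+1$ distinct zeros in $(0,\Lambda)$, starting from $-$. It thus has $k+1$ changes from $-$ to $+$. For large $M>\xi_{2k+1}$, the function $F_\xi(\lambda)-1/(\lambda+M)$ still has at least $k+1$ such changes in $(0,\Lambda)$. It equals $S'/S-T'/T$ for

$$S(\lambda)=\frac{\prod_{i\text{ odd}}(\lambda+\xi_i)}{(\lambda+M)\prod_{i\text{ even}}(\lambda+\xi_i)}.$$

This product has the form (16). It is realized by a suitable $\mathbf y$ and a design of rank $\min(p,n-1)\ge k+1$ with non-zero eigenvalues $\xi_2,\xi_4,\dots,\xi_{2k},M,\dots,M$. For the joint posterior, this choice of eigenvalues does not alter $T$. ∎

## E Proof of Theorem 4.2

By (12), $C_1=3/\inf W-1$.

### E.1 The joint constant

By (13), $W\to2-\phi$ as $\lambda\to0$, which gives the lower bound.

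The function $(1-s)^2/(n+1-2s^2)$ decreases on $[0,1]$, so $v(s)/(n+1-2s^2)$ increases. Hence $v'/v\ge-4s/(n+1-2s^2)$, and

$$W\ge2-\phi-\frac{4s^2(1-s)}{n+1-2s^2}\ge2-\phi-\frac1{n+1}>\frac23.$$

The middle step holds because, for $n\ge2$,

$$4s^2(1-s)+\frac{2s^2}{n+1}\le\frac{14s^2-12s^3}3\le\frac{686}{729}<1.$$

This proves (a).

### E.2 The marginal constant

Let $u$ be the mean of the $u_i$ under the probability weights $w_is_i/\theta$. Jensen's inequality in (11) gives

$$W\ge2-\theta+\frac{2u(u-\theta)}{1-\theta+u}=2-\theta+2u-\frac{2u}{1-\theta+u}.$$

The right side decreases in $\theta$. By Cauchy–Schwarz, $\theta^2\le\phi\sum w_is_i^2=\phi\,\theta(1-u)$, so $\theta\le\phi(1-u)$. Substitute this value and put $t=1-\phi+(1+\phi)u$. Then

$$(1+\phi)W\ge(2+\phi)t+\frac{2(1-\phi)}t-2(1-\phi)\ge2\sqrt{2(2+\phi)(1-\phi)}-2(1-\phi).\tag{18}$$

The last expression equals $3(1+\phi)/(1+C^*(\phi))$. This proves $C_1\le C^*(\phi)$.

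For the converse, consider $T_\infty(\lambda)=(\lambda/(\lambda+e))^g$. Formula (11) holds for $T_\infty$ with a single non-zero weight, so the Jensen and Cauchy–Schwarz steps are equalities. Put

$$t_*=\sqrt{\frac{2(1-g)}{2+g}},\qquad u_*=\frac{t_*-(1-g)}{1+g},\qquad W_*=\frac{2(2+g)t_*-2(1-g)}{1+g}=\frac3{1+C^*(g)}.$$

We have $t_*>1-g$, and a termwise comparison gives $0<u_*<W_*/3<1$. Choose $e=\Lambda(1/u_*-1)$, so that $e>C^*(g)\Lambda$. Then (18), with $\phi=g$, is an equality for $T_\infty$ at $\lambda=\Lambda$.

Put $d_-=z\Lambda<e$. At $\lambda=\Lambda$ we have $T_\infty'''>0$ and

$$\lim_{d_+\to\infty}\frac{LT_\infty}{d_+}=(\Lambda+d_-)T_\infty'''+3T_\infty''=\Lambda\,(z-C^*(g))\,T_\infty'''<0.$$

Fix $d_+>e$ with $LT_\infty(\Lambda)<0$. Take designs with eigenvalues $d_-$, $d_+$ and $p-2$ copies of $e$. By (4), the marginal $T$ and its derivatives converge at $\Lambda$ to those of $T_\infty$. For large $n$ we therefore have $LT<0$ at $\Lambda$, and hence just below it. Theorem 3.1(a) now gives two modes, which proves (b).

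### E.3 The upper bound on $C_k$

Let $l=\lceil k/2\rceil$, $h=8/(5l)$ and $\rho=\tanh^2h$. With $\mathrm{Ch}_l$ the Chebyshev polynomial of the first kind, define a polynomial $B$ of degree $l-1$ by

$$1-tB(t)=\mathrm{Ch}_l\!\left(\frac{1+\rho-2t}{1-\rho}\right)\Big/\ \mathrm{Ch}_l\!\left(\frac{1+\rho}{1-\rho}\right).$$

Since $(1+\rho)/(1-\rho)=\cosh2h$, we have $|1-tB(t)|\le1/\cosh(2lh)$ on $[\rho,1]$. On that interval, the ratio of the largest to the smallest value of $tB(t)$ is thus at most $\coth^2(lh)$.

Put $t=(\rho\lambda+x)/(\lambda+x)\in[\rho,1]$ and $P(x)=(\lambda+x)^{k-1}B(t)^2$. Because $2l-2\le k-1$, this is a polynomial of degree below $k$. It satisfies

$$P(x)^2(\lambda+x)^{-2k-2}=(tB(t))^4\,(\rho\lambda+x)^{-4}.$$

Using $P$ in (8) gives

$$x_k(\lambda)\le\coth^8(lh)\,x_1(\rho\lambda)\le\coth^8(8/5)\,(8/5)^2\,\frac{C_1\lambda}{l^2}.$$

The numerical factor is $4.91\ldots<5$. Hence $C_k\le20\,C_1/k^2$, and part (a) gives $C_k<70/k^2$ for the joint posterior.

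### E.4 The Jacobi limit and the lower bound

For the joint posterior, (13) shows that $-T''$ is a constant multiple of $\lambda^{\phi-2}s^{2/N}v(s)$. For each fixed $j\ge1$, the quantity $D^j\log(s^{2/N}v(s))$ tends to zero in two regimes:

1. uniformly in $\lambda$, as $n,p\to\infty$ with $\phi\to\vartheta$;
2. as $\lambda\to0$ with $n$ and $p$ fixed, in which case we put $\vartheta=\phi$.

In either regime, for $j\ge3$,

$$\lambda^{j-2}T^{(j)}/T''\to(\vartheta-2)(\vartheta-3)\cdots(\vartheta-j+1).$$

Now $\int_0^\infty x^\vartheta(\lambda+x)^{-3}dx$ is a finite multiple of $\lambda^{\vartheta-2}$. Differentiating this identity and using (10), we get

$$\frac{\int\omega(\lambda x)(1+x)^{-j-1}dx}{\int\omega(\lambda x)(1+x)^{-3}dx}\ \longrightarrow\ \frac{\int x^\vartheta(1+x)^{-j-1}dx}{\int x^\vartheta(1+x)^{-3}dx},\qquad2\le j\le2k+1.$$

Rescale $x$ by $\lambda$ in (8). After a common normalization, the coefficients of both quadratic forms are fixed linear combinations of these ratios, and the limiting denominator is positive definite. So $x_k(\lambda)/\lambda$ converges to the smallest zero of the degree-$k$ orthogonal polynomial for $x^\vartheta(1+x)^{-2k-2}$.

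The substitution $u=x/(1+x)$ turns its orthogonality relations into those for the weight $u^\vartheta(1-u)^{1-\vartheta}$ on $(0,1)$. The limit is therefore $c_k(\vartheta)$. The first regime gives $C_k\to c_k(\vartheta)$, and the second gives $C_k\ge c_k(\phi)$.

Finally, by [14, (4.21.2)], $P_k^{(\vartheta,1-\vartheta)}(1-2u)$ is proportional to

$${}_2F_1(-k,k+2;1+\vartheta;u)=1-\frac{k(k+2)}{1+\vartheta}\,u+\cdots.$$

Its zeros lie in $(0,1)$, and their reciprocals sum to $k(k+2)/(1+\vartheta)$. Each zero is thus at least $1/(k(k+2))$. Since $x=u/(1-u)>u$, we conclude that $c_k(\vartheta)>(k+1)^{-2}$. This completes the proof of (c). ∎
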